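# A SHORT PROOF OF THE LINEAR REPRESENTATION OF SHRINKING HORIZON NEGOTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the theorem of Zelazo, Bürger, and Allgöwer that their shrinking horizon negotiation algorithm is a linear time-varying system with explicit recursive gains. The setting is theirs: scalar single integrators, quadratic costs with constant positive weights, synchronous communication over a fixed tree, and arbitrary step-sizes. One scalar induction gives the terminal state that an agent plans to reach. The optimality equations are preserved when time is reversed and state and control are exchanged, so the same formula also gives the control that the agent applies. Shifting the formula by one time step then yields the dynamics of the predicted disagreement and of the multiplier error. A misprint in the constant term of the published system is corrected, and a two-agent example shows that the correction is needed.

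**Key words.** dual decomposition, multiagent systems, shrinking horizon, Riccati recursion, time reversal

**AMS subject classifications.** 49N10, 90C20, 93C55

## 1. Introduction.

Dual decomposition lets a team of agents handle a shared constraint by exchanging prices with their neighbors. When the agents are physical systems facing a deadline, the time spent on this exchange matters. One option is to settle the negotiation first and move afterward, as in [6]. Another is to move during the negotiation, so that the optimization problem changes between price updates.

The second option was developed by Zelazo, Bürger, and Allgöwer [10, 11] as the *shrinking horizon preference agreement* (SHPA) algorithm; a variant with connectivity constraints appears in [1]. Their analysis rests on [11, Theorem 3.1], which identifies the algorithm with a linear time-varying (LTV) system in which the same two gains govern both the states and the multipliers. The proof in [11] inverts a matrix whose order is the horizon, using bordering and a rank-one update. It then derives five scalar recursions and six identities, one of which takes two inductions. The second main result, the multiplier error equation [11, Theorem 4.2], depends on a further identity between the gains.

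Each agent solves a linear quadratic problem, for which there are well-known general methods. These include the sweep method [2], the solution of the Hamiltonian boundary value problem [3], and dynamic programming with a terminal multiplier [9, 12]. The sweep and dynamic programming avoid the large matrix, but they produce three gains, and one must still prove that two of them agree up to a factor. For the scalar integrator, solutions in terms of Fibonacci numbers go back at least to [8]. A first-order system linking such a problem to its dual is studied in [4, 5].

This paper proves the LTV representation with one induction and one symmetry. The induction is the classical sweep, run forward in time. The symmetry reverses time and exchanges state and control, in the spirit of the duality between estimation and control [7] and of the primal–dual pairs in [4, 5]. Neither device is new. Our contribution is to use the fact that this symmetry maps an agent's optimality equations to themselves, so that the two formulas behind the theorem are instances of one identity. No third gain is introduced, and no identity between gains has to be verified. The error equations [11, Theorems 4.2 and 4.6] follow from a third instance of the same identity. The proofs use no result of [11]. We do not revisit the step-size criteria that are derived there from the error equations.

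Section 2 sets up the problem. Section 3 states the algorithm and proves the main theorem, and section 4 derives the error equations. An example is worked out in section 5, and section 6 concludes. Appendix A compares the argument with dynamic programming.

**Notation.** A prime denotes transposition. The communication graph $\mathcal G$ is a fixed tree on $n\ge2$ nodes with an arbitrary orientation. Its incidence matrix $E\in\mathbb R^{n\times(n-1)}$ has full column rank, and $E'x=0$ exactly when all entries of $x$ are equal. Omitting the agent index stacks the corresponding quantities into a vector, unless a single agent has been fixed. The deadline is an integer $T\geq 1$, and $\tilde T=T-t$ is the time remaining.

## 2. The agreement problem and its dual.

Agent $i$ has a scalar state with dynamics

$$x_i(\tau+1)=x_i(\tau)+u_i(\tau), \tag{2.1}$$

a preferred state $\xi_i\in\mathbb R$, and weights $q_i,r_i>0$. Its cost from time $t<T$ onward is

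$$J_i(t,T,x_i,u_i)=\frac12\sum_{\tau=t}^{T-1}\Big(q_i\big(x_i(\tau+1)-\xi_i\big)^2+r_iu_i(\tau)^2\Big). \tag{2.2}$$

We write $Q=\operatorname{diag}\{q_i\}$ and $R=\operatorname{diag}\{r_i\}$. The centralized problem $OCP(t,T,x(t))$ is to minimize $\sum_iJ_i$ over the trajectories of (2.1) that start at $x(t)$ and satisfy $E'x(T)=0$.

Attaching a multiplier $\nu\in\mathbb R^{n-1}$ to the terminal constraint gives the dual function

$$g_t(\nu)=\min_u\ \sum_{i=1}^n\Big(J_i(t,T,x_i,u_i)+(E\nu)_i\,x_i(T)\Big), \tag{2.3}$$

where the states are determined by $u$ and $x(t)$ through (2.1). The expression being minimized is a quadratic in $u$ with positive definite Hessian, and $\nu$ enters only its affine part. The minimizer is therefore unique and affine in $\nu$, and each agent can compute its own part of it. An *optimal multiplier* of $OCP(t,T,x(t))$ is a maximizer of $g_t$.

## 3. The shrinking horizon algorithm as a linear system.

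In each round of the algorithm of [11], the agents plan up to the deadline at the current prices, carry out one step of the plan, and revise the prices.

**Algorithm 1** (SHPA [11]). Given $x(0)$, $\mu(0)$, and step-sizes $\alpha(t)$, do the following for $t=0,\dots,T-1$.

1. Put $\gamma^t=E\mu(t)$. Agent $i$ finds the trajectory $(\hat{\mathbf x}^t_i,\hat{\mathbf u}^t_i)$ of (2.1), with $\hat{\mathbf x}_i^t(t)=x_i(t)$, that minimizes
$$J_i(t,T,\hat{\mathbf x}_i^t,\hat{\mathbf u}_i^t)+\gamma_i^t\,\hat{\mathbf x}_i^t(T). \tag{3.1}$$
2. Update
$$x(t+1)=x(t)+\hat{\mathbf u}^t(t),\qquad \mu(t+1)=\mu(t)+\alpha(t)E'\hat{\mathbf x}^t(T). \tag{3.2}$$

To state the theorem, put $\rho_i=r_i/q_i$ and define gains by $P_i(0)=0$, $K_i(0)=1$, and

$$P_i(k+1)=\frac{1+\rho_iP_i(k)}{1+\rho_i+\rho_iP_i(k)},\qquad K_i(k+1)=\frac{\rho_iK_i(k)}{1+\rho_i+\rho_iP_i(k)}. \tag{3.3}$$

Then $P_i(1)=q_i/(q_i+r_i)$ and $K_i(1)=r_i/(q_i+r_i)$, so these are the gains of [11, (3.5)–(3.6)]. They are positive for $k\ge1$. Let $P(k)=\operatorname{diag}\{P_i(k)\}$ and $K(k)=\operatorname{diag}\{K_i(k)\}$.

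**THEOREM 3.1** (cf. [11, Theorem 3.1]). *In the setting of section 2, for all initial conditions and all real step-sizes, Algorithm 1 is equivalent to the system*

$$\begin{bmatrix}x(t+1)\\ \mu(t+1)\end{bmatrix}=\begin{bmatrix}I-P(\tilde T)&-R^{-1}K(\tilde T)E\\ \alpha(t)E'K(\tilde T)&I-\alpha(t)E'Q^{-1}P(\tilde T)E\end{bmatrix}\begin{bmatrix}x(t)\\ \mu(t)\end{bmatrix}+\begin{bmatrix}P(\tilde T)\\ \alpha(t)E'\big(I-K(\tilde T)\big)\end{bmatrix}\xi \tag{3.4}$$

*for $t=0,\dots,T-1$. More precisely, for any values of $x(t)$ and $\mu(t)$,*

$$\hat{\mathbf x}^t(T)=\xi+K(\tilde T)\big(x(t)-\xi\big)-Q^{-1}P(\tilde T)E\mu(t), \tag{3.5}$$

$$\hat{\mathbf u}^t(t)=-P(\tilde T)\big(x(t)-\xi\big)-R^{-1}K(\tilde T)E\mu(t). \tag{3.6}$$

*Proof.* Fix a time $t$ and an agent, drop the agent index, and write $N=\tilde T$ and $\gamma=\gamma^t$. Let $y_k=\hat{\mathbf x}^t(t+k)-\xi$ for $0\le k\le N$, and let $v_k=y_{k+1}-y_k$ for $0\le k<N$ be the planned controls. Up to a constant, the objective (3.1) is

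$$\frac12\sum_{k=1}^N\big(qy_k^2+r(y_k-y_{k-1})^2\big)+\gamma y_N,$$

with $y_1,\dots,y_N$ free. Define $v_N=-\gamma/r$. The derivative with respect to $y_k$ is then $qy_k+rv_{k-1}-rv_k$ for every $k=1,\dots,N$. Hence the minimizer satisfies

$$y_{k+1}-y_k=v_k,\qquad \rho\,(v_{k+1}-v_k)=y_{k+1}\qquad(0\le k<N). \tag{3.7}$$

*Induction.* Every solution of (3.7), whatever its boundary values, satisfies

$$y_k=K(k)\,y_0+\rho P(k)\,v_k\qquad(0\le k\le N). \tag{3.8}$$

This is trivial for $k=0$. If it holds for some $k<N$, the two equations in (3.7) give

$$y_{k+1}=y_k+v_k=K(k)\,y_0+\big(1+\rho P(k)\big)\big(v_{k+1}-y_{k+1}/\rho\big).$$

Multiplying by $\rho$ and collecting terms, we get

$$\big(1+\rho+\rho P(k)\big)\,y_{k+1}=\rho K(k)\,y_0+\rho\big(1+\rho P(k)\big)\,v_{k+1},$$

which by (3.3) is (3.8) for $k+1$. Since $\rho v_N=-\gamma/q$, the case $k=N$ of (3.8) is (3.5).

*Reversal.* The sequences $y^*_k=-\rho v_{N-k}$ and $v^*_k=y_{N-k}$ also solve (3.7), because

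$$y^*_{k+1}-y^*_k=\rho\,(v_{N-k}-v_{N-k-1})=y_{N-k}=v^*_k,$$

$$\rho\,(v^*_{k+1}-v^*_k)=-\rho\,(y_{N-k}-y_{N-k-1})=-\rho v_{N-k-1}=y^*_{k+1}.$$

For this solution, the case $k=N$ of (3.8) reads $-\rho v_0=-\rho K(N)v_N+\rho P(N)y_0$. Thus $v_0=-P(N)y_0-K(N)\gamma/r$, which is (3.6).

Substituting (3.5) and (3.6) into (3.2) gives (3.4). The algorithm and the system therefore have the same update map at every time, and hence the same trajectories. □

The authors of [11] draw attention to the reappearance of the feedback gain $P$ in the multiplier update. The reversal explains it: the formula for the first control is the formula for the last state, applied to the reversed solution.

The lower block of the constant term is printed in [11, (3.4)] as $E'(I-\alpha(t)K(\tilde T))\xi$. This is a misprint, since equations (3.3) and (3.8) of that paper combine to give the block shown in (3.4) above. Section 5 contains an instance where the printed version fails.

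## 4. Error dynamics.

Two quantities measure the progress of the negotiation. For $0\le t\le T-1$, the *predicted disagreement* and the *multiplier error* are

$$\mathbf e(t)=E'\hat{\mathbf x}^t(T),\qquad \epsilon(t)=\mu(t)-\overline\mu^{\,t},$$

where $\overline\mu^{\,t}$ is the optimal multiplier of $OCP(t,T,x(t))$. The last plan is carried out in full, so $\mathbf e(T-1)=E'x(T)$. For the same range of $t$, put

$$L_t=E'Q^{-1}P(T-t)E.$$

This matrix is positive definite, because $Q^{-1}P(T-t)$ is positive definite and $E$ has full column rank. This is the only place where $\mathcal G$ needs to be a tree.

**COROLLARY 4.1** (cf. [11, Corollary 4.1]). *For $0\le t\le T-1$, the optimal multiplier exists, is unique, and equals*

$$\overline\mu^{\,t}=L_t^{-1}E'\big[\xi+K(\tilde T)(x(t)-\xi)\big]. \tag{4.1}$$

*Moreover,*

$$\mathbf e(t)=-L_t\,\epsilon(t). \tag{4.2}$$

*Proof.* The derivative with respect to $u$ vanishes at the minimizer in (2.3). By the chain rule, $\nabla g_t(\nu)$ is therefore the value of $E'x(T)$ at that minimizer. Formula (3.5), with $\nu$ in place of $\mu(t)$, gives

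$$\nabla g_t(\nu)=E'\big[\xi+K(\tilde T)(x(t)-\xi)\big]-L_t\nu.$$

So $g_t$ is a strictly concave quadratic with maximizer (4.1), and $\nabla g_t(\nu)=-L_t(\nu-\overline\mu^{\,t})$. Setting $\nu=\mu(t)$ gives (4.2). □

The next result describes both errors over the whole range of times on which they are defined.

**THEOREM 4.2** (cf. [11, Theorems 4.2 and 4.6]). *In the setting of section 2, for all initial conditions, all real step-sizes, and $0\le t\le T-2$, Algorithm 1 satisfies*

$$\mathbf e(t+1)=\big(I-\alpha(t)L_{t+1}\big)\,\mathbf e(t), \tag{4.3}$$

$$\epsilon(t+1)=\big(L_{t+1}^{-1}-\alpha(t)I\big)L_t\,\epsilon(t). \tag{4.4}$$

*Proof.* Take an agent's solution of (3.7) at time $t$ and delete its first pair $(y_0,v_0)$. What remains solves (3.7) with horizon $N-1$, so (3.8) gives

$$y_N=K(N-1)\,y_1+\rho P(N-1)\,v_N.$$

The agents carry out the first step of their plans, so $\hat{\mathbf x}^t(t+1)=x(t+1)$. In vector form, the last identity is thus

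$$\hat{\mathbf x}^t(T)=\xi+K(\tilde T-1)\big(x(t+1)-\xi\big)-Q^{-1}P(\tilde T-1)E\mu(t).$$

Subtract this from (3.5) at time $t+1$ and multiply by $E'$. The result is

$$\mathbf e(t+1)-\mathbf e(t)=-L_{t+1}\big(\mu(t+1)-\mu(t)\big)=-\alpha(t)L_{t+1}\mathbf e(t),$$

which is (4.3). Inserting (4.2) on both sides of (4.3) and multiplying by $-L_{t+1}^{-1}$ gives (4.4). □

## 5. A worked example.

Take two agents with $Q=R=I$, $E=[1,\,-1]'$, $T=2$, and a constant step-size $\alpha$. Let $x(0)=\xi=[1,\,0]'$ and $\mu(0)=0$. The recursion (3.3) gives $P_i(1)=1/2$ and $P_i(2)=3/5$, so $L_0=6/5$ and $L_1=1$.

At $t=0$ the price is zero and both agents are at their preferred states, so neither plans to move. Hence $\mathbf e(0)=1$, $x(1)=\xi$, and $\mu(1)=\alpha$, in agreement with (3.4). The constant term printed in [11] would give $\mu(1)=1$ for every $\alpha$.

At $t=1$ the agents minimize $u_1^2+\alpha u_1$ and $u_2^2-\alpha u_2$, up to constants. They choose $u_1=-\alpha/2$ and $u_2=\alpha/2$, so $\mathbf e(1)=1-\alpha$, as (4.3) predicts. Finally, (4.1) gives $\overline\mu^{\,0}=5/6$ and $\overline\mu^{\,1}=1$. Thus $\epsilon(0)=-5/6$ and $\epsilon(1)=\alpha-1$, in agreement with (4.4).

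## 6. Concluding remarks.

The LTV representation of the SHPA algorithm and its two error equations all come from the scalar identity (3.8). Applied to an agent's plan, it gives the terminal state. Applied to the reversed plan, it gives the first control. Applied to the plan with its first step removed, it gives the error dynamics. The reversal uses the integrator dynamics and the constancy of the weights, both of which are assumptions of [11]. For more general agents, the gains in the state and multiplier updates need not coincide.

## Appendix A. Comparison with dynamic programming.

This appendix is not used in the proofs. It identifies the step of the standard approach [2, 9, 12] that the reversal removes.

For one agent, let $V_k(y,\gamma)$ be the optimal value with $k$ steps remaining, in the coordinates of section 3. Then $V_0(y,\gamma)=\gamma y$ and

$$V_{k+1}(y,\gamma)=\min_z\Big\{\tfrac12r(z-y)^2+\tfrac12qz^2+V_k(z,\gamma)\Big\}.$$

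Completing the square and matching three coefficients gives, by induction,

$$V_k(y,\gamma)=\tfrac12rP(k)y^2+K(k)y\gamma-\tfrac12C(k)\gamma^2,$$

where $C(0)=0$ and $C(k+1)=C(k)+K(k)K(k+1)/r$. The minimizing $z$ yields (3.6). Differentiating in $\gamma$, however, yields only $y_N=K(N)y_0-C(N)\gamma$. To reach (3.5) one must still show that $C(k)=P(k)/q$ for all $k$, or equivalently that

$$K(k)K(k+1)/r=\big(P(k+1)-P(k)\big)/q.$$

This is [11, Proposition B.1], and on this route it needs an argument of its own. Sections 3 and 4 use neither this identity nor the sequence $C$.
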